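# A Short Proof of Data-Driven Stabilization of Linear-Threshold Networks to Interior References

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the two synthesis theorems of Wang, Duong-Tran, and Cortés for unknown linear-threshold networks. The theorems turn any solution of certain linear matrix inequalities (LMIs), built from noise-free samples, into a stabilizing feed-forward or integral controller. For references strictly between the state bounds, we obtain global asymptotic stability in both cases from one identity for the data and the triangle inequality along a line segment. No rank assumption on the data is needed. The feed-forward theorem was also asserted for references on the state bounds, where a two-node example shows that it can fail. We prove that, under the same LMIs, it holds at such a reference exactly when the closed loop has no second equilibrium.

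## I. Introduction

In a linear-threshold network, each node decays at a fixed rate and is driven by a clipped linear function of states and inputs. Wang, Duong-Tran, and Cortés [1] design controllers for such networks directly from samples. Their main result, [1, Theorem 4.4], treats state feedback with a feed-forward term, and [1, Theorem 5.4] is its counterpart for integral feedback. Each imposes a strict LMI on the mode in which no node saturates and a nonstrict LMI on every other mode. This paper derives both results from two elementary lemmas and determines the references for which the first is valid.

### Literature review

The only proofs of these theorems that we know are those in [1], which extends the conference paper [2]. They have two stages. The first builds data-based representations of the open and closed loops through six lemmas, using vectorized parameters, implicitly defined maps, row permutations, and a rank assumption. The second writes the threshold as a state-dependent diagonal gain. This gain is expanded as a convex combination of $2^n$ modes, in which the unsaturated mode must have positive weight.

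The ideas we use in their place have precedents. Our data identity is a row-by-row form of the one used by De Persis and Tesi [3] for linear systems, applied after discarding saturated samples as in [1]. Cutting a segment at the breakpoints of a continuous piecewise affine map is the classical way to bound its Lipschitz constant [4], and it is used in the study of convergent piecewise affine systems [5]. The principle that local asymptotic stability of a nonexpansive system is global appears, in continuous time, in [6, Lemma 8.1] and [7]. The resulting linear-then-exponential decay is studied in [8]. Related LMIs for strict contraction of firing-rate networks with known weights are given in [9]. Our proofs do not invoke any of these results.

### Statement of Contributions

We prove both theorems, with the LMIs and gain formulas of [1], for all references strictly between the state bounds. The complete proof occupies Sections III–V. The closed-loop map sends a segment issuing from the equilibrium to a polygonal path. The LMIs say that no piece of the segment is lengthened and that the first piece is shortened, so the endpoint moves closer to the equilibrium. This argument replaces the state-dependent gain and its expansion. A single identity replaces the six representation lemmas and removes the rank assumption.

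For integral feedback, interior references are the full range claimed in [1]. For feed-forward control, [1] also admits references on the bounds, and in that generality the theorem is false. Section VI gives a counterexample and proves the conclusion in every remaining case in which it is true.

### Notation

We write $x[i]$ and $M[i,j]$ for entries, and $\operatorname{col}$ and $\operatorname{diag}$ for vertical and block-diagonal stacking. The all-ones vector is $\mathbf 1_n$. Vector inequalities and the threshold $[x]_0^s=\min\{\max\{x,0\},s\}$ are understood entrywise. The set $\mathcal R$ consists of the $2^n$ diagonal $n\times n$ matrices with diagonal entries in $\{0,1\}$.

For a symmetric matrix $\overline P$, put
$$
\mathcal M(X)=\begin{bmatrix}\overline P&X^\top\\ X&\overline P\end{bmatrix}.
$$
If $\overline P\succ0$, then $\|w\|=(w^\top\overline P^{-1}w)^{1/2}$, and $\|\Phi\|$ is the induced matrix norm. The Schur complement of the lower right block of $\mathcal M(\Phi\overline P)$ is $\overline P(\overline P^{-1}-\Phi^\top\overline P^{-1}\Phi)\overline P$. Hence
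$$
\mathcal M(\Phi\overline P)\succeq0\iff\|\Phi\|\le1,\qquad
\mathcal M(\Phi\overline P)\succ0\iff\|\Phi\|<1. \tag{1}
$$

## II. Problem Formulation

The network evolves according to
$$
x(t+1)=\alpha x(t)+[Wx(t)+Bu(t)]_0^s, \tag{2}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The designer knows $\alpha\in(0,1)$ and $s>0$, but not $W$ or $B$. The goal is to stabilize a reference $r$ in the invariant box $\mathcal X=[0,s/(1-\alpha)]^n$. We call $r$ *interior* if $0<(1-\alpha)r<s$.

The available information consists of noise-free transitions $(x_d(k),u_d(k),x_d^+(k))$ of (2), for $k=1,\dots,T_d$. Put
$$
p_d(k)=\operatorname{col}\{x_d(k),u_d(k)\},\qquad z_d(k)=x_d^+(k)-\alpha x_d(k).
$$
For each node $i$, define $Q_i\in\mathbb R^{T_d\times(n+m)}$ and $Z_i\in\mathbb R^{1\times T_d}$ as follows. If $0<z_d(k)[i]<s$, then row $k$ of $Q_i$ is $p_d(k)^\top$ and entry $k$ of $Z_i$ is $z_d(k)[i]$. Otherwise both are zero. The data matrices of [1] are
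$$
Q=\operatorname{diag}\{Q_1,\dots,Q_n\},\qquad Z=\operatorname{diag}\{Z_1,\dots,Z_n\}.
$$
The design conditions also involve three constant matrices, each with $n(n+m)$ columns:
$$
\mathcal L=(nI_n-\mathbf 1_n\mathbf 1_n^\top)\otimes I_{n+m},\qquad
C_1=\begin{bmatrix}I_n&0\end{bmatrix},\qquad
C_2=\begin{bmatrix}0_{m\times n}&I_m&0\end{bmatrix}.
$$

## III. Data-Based Identity and Stability of Linear-Threshold Maps

This section contains the two lemmas shared by both controllers. The first links the data to the unknown matrices.

**Lemma 3.1** *(Data-based identity):* If $\mathcal LQ^\top S=0$, then
$$
ZS=W\,C_1Q^\top S+B\,C_2Q^\top S .
$$

*Proof:* Let $h_i^\top$ be row $i$ of $[\,W\ \ B\,]$. The samples retained for node $i$ are not clipped, so $Z_i=h_i^\top Q_i^\top$. Row $i$ of $ZS$ is therefore $h_i^\top Y_i$, where $Y_i$ is the $i$th block of $n+m$ rows of $Q^\top S$. The hypothesis reads $nY_i=\sum_jY_j$ for all $i$. Thus every $Y_i$ equals $Y_1=\operatorname{col}\{C_1Q^\top S,\,C_2Q^\top S\}$. ∎

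Both closed loops will have the form $w(t+1)=f(w(t))$, where
$$
f(w)=Aw+b+E[v(w)]_0^s,\qquad v(w)=Fw+c\in\mathbb R^n. \tag{3}
$$
The *modes* of $f$ are the matrices $\Phi_R=A+ERF$, for $R\in\mathcal R$.

**Lemma 3.2** *(Stability along segments):* Suppose that $\|\Phi_R\|\le1$ for all $R\in\mathcal R$ and that $\rho=\|\Phi_I\|<1$. Then any fixed point $w^\star$ of $f$ with $0<v(w^\star)<s$ is globally asymptotically stable.

*Proof:* Along the segment from a point $w'$ to a point $w$, each entry of $v$ is affine, so it crosses each of the levels $0$ and $s$ at most once. The segment therefore splits into finitely many pieces, on each of which every entry of $[v]_0^s$ either equals that of $v$ or is constant. On piece $\ell$, set $R_\ell[i,i]=1$ if entry $i$ is of the first kind, and $R_\ell[i,i]=0$ otherwise. Adding the increments of $f$ gives
$$
f(w)-f(w')=\sum_\ell\tau_\ell\,\Phi_{R_\ell}(w-w'), \tag{4}
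$$
where the relative lengths $\tau_\ell>0$ of the pieces sum to one.

Choose $\delta>0$ such that $0\le v\le s$ on the ball of radius $\delta$ about $w^\star$. For $w'=w^\star$, the part of the segment in this ball can be taken as the first piece, with $R_1=I$. The triangle inequality in (4) yields
$$
\|f(w)-w^\star\|\le\|w-w^\star\|-(1-\rho)\min\{\|w-w^\star\|,\delta\}. \tag{5}
$$
So the distance to $w^\star$ drops by at least $(1-\rho)\delta$ per step until it is at most $\delta$. From then on it is multiplied by at most $\rho$ per step. ∎

## IV. Stabilization with Feed-forward Reference Input

We first consider the controller
$$
u(t)=K_1x(t)+K_2r. \tag{6}
$$
The next result is [1, Theorem 4.4] for interior references.

**Theorem 4.1** *(Feed-forward synthesis):* Suppose that a symmetric $\overline P\in\mathbb R^{n\times n}$ and $S_1,S_2\in\mathbb R^{nT_d\times n}$ satisfy
$$
\mathcal M(\alpha\overline P+ZS_1)\succ0,\qquad
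\mathcal M(\alpha\overline P+RZS_1)\succeq0\quad(R\in\mathcal R\setminus\{I\}), \tag{7a}
$$
$$
\mathcal LQ^\top S_1=\mathcal LQ^\top S_2=0,\qquad C_1Q^\top S_1=\overline P,\qquad C_1Q^\top S_2=0, \tag{7b}
$$
$$
Z(S_1+S_2)=(1-\alpha)\overline P. \tag{7c}
$$
Set $K_j=C_2Q^\top S_j\overline P^{-1}$ for $j=1,2$. Then every interior reference $r$ is globally asymptotically stable for (2) under (6).

*Proof:* The strict LMI gives $\overline P\succ0$. Put $F=W+BK_1$. By Lemma 3.1 and (7b),
$$
ZS_1=F\overline P,\qquad ZS_2=BK_2\overline P .
$$
Thus (7c) says that $F+BK_2=(1-\alpha)I$, and the closed-loop map is
$$
f(x)=\alpha x+[v(x)]_0^s,\qquad v(x)=F(x-r)+(1-\alpha)r. \tag{8}
$$
Its modes $\Phi_R=\alpha I+RF$ satisfy $\Phi_R\overline P=\alpha\overline P+RZS_1$. By (1) and (7a), they obey the norm bounds of Lemma 3.2. Since $0<v(r)<s$ and $f(r)=r$, that lemma applies. ∎

## V. Stabilization with Error Integration

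We now consider the controller
$$
u(t)=K_1(x(t)-r)+K_2\xi(t),\qquad \xi(t+1)=\xi(t)+x(t)-r. \tag{9}
$$
The next result is [1, Theorem 5.4], together with the existence of the equilibrium. Its restriction to interior references is already made in [1, Remark 5.1].

**Theorem 5.1** *(Integral synthesis):* Let $\overline P\in\mathbb R^{2n\times2n}$ be symmetric, with $n\times n$ blocks $\overline P_{ij}$, and let $S=[\,S_1\ \ S_2\,]$ with $S_1,S_2\in\mathbb R^{nT_d\times n}$. Write
$$
X_R=\begin{bmatrix}\alpha\overline P_{11}+RZS_1&\alpha\overline P_{12}+RZS_2\\ \overline P_{11}+\overline P_{12}^\top&\overline P_{12}+\overline P_{22}\end{bmatrix},
$$
and suppose that
$$
\mathcal M(X_I)\succ0,\qquad \mathcal M(X_R)\succeq0\quad(R\in\mathcal R\setminus\{I\}), \tag{10a}
$$
$$
\mathcal LQ^\top S=0,\qquad C_1Q^\top S=[\,\overline P_{11}\ \ \overline P_{12}\,]. \tag{10b}
$$
Set $[\,K_1\ \ K_2\,]=C_2Q^\top S\overline P^{-1}$. Then, for every interior reference $r$, there is a unique $\xi^\star$ with $Wr+BK_2\xi^\star=(1-\alpha)r$, and $(r,\xi^\star)$ is globally asymptotically stable for (2) under (9).

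*Proof:* Again $\overline P\succ0$. In the variable $w=\operatorname{col}\{x,\xi\}$, the closed loop has the form (3) with
$$
A=\begin{bmatrix}\alpha I&0\\ I&I\end{bmatrix},\quad
b=\begin{bmatrix}0\\-r\end{bmatrix},\quad
E=\begin{bmatrix}I\\0\end{bmatrix},\quad
F=\begin{bmatrix}W+BK_1&BK_2\end{bmatrix},\quad c=-BK_1r .
$$
Lemma 3.1 and (10b) give $ZS=F\overline P$, so $X_R=A\overline P+ERZS=\Phi_R\overline P$. By (1) and (10a), the modes obey the norm bounds of Lemma 3.2.

If $BK_2q=0$, then $\Phi_I$ fixes $\operatorname{col}\{0,q\}$, and $\|\Phi_I\|<1$ forces $q=0$. (This observation is the one behind [1, Proposition 5.5].) Hence $\xi^\star$ exists and is unique. The point $w^\star=\operatorname{col}\{r,\xi^\star\}$ has $v(w^\star)=(1-\alpha)r$, so $0<v(w^\star)<s$ and $f(w^\star)=w^\star$. Lemma 3.2 applies. ∎

**Remark 5.2** *(Role of data richness):* Assumption 1 of [1] amounts to $Q$ having full column rank. It guarantees that every gain can be written in terms of the data. The theorems start from a solution of the LMIs, whose gains are already so written, and for this reason the assumption is not needed. □

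## VI. Exact Stability Conditions for Boundary References

Problem 1 of [1] allows the reference in (6) to be any point of $\mathcal X$. This section settles the references that Theorem 4.1 leaves out. The preceding proofs do not depend on it.

### A. Failure of the LMI conditions

**Proposition 6.1** *(Counterexample):* There exist a network with $n=m=2$, samples for which $Q$ has full column rank, and a solution of (7) such that $r=0$ is not asymptotically stable under (6), even for initial states restricted to $\mathcal X$.

*Proof:* Take $\alpha=\frac12$, $s=1$, $W=0$, and $B=I_2$. Let $p_d(1),\dots,p_d(4)$ be linearly independent vectors in $(0,1)^4$. No sample is clipped, so $Q$ is invertible. Put
$$
G=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
\overline P=(G^\top G)^{-1},\quad
K_1=\frac12\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\quad
K_2=\tfrac12I-K_1 ,
$$
and define $S_1,S_2$ by
$$
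Q^\top S_1=\mathbf 1_2\otimes\operatorname{col}\{\overline P,K_1\overline P\},\qquad
Q^\top S_2=\mathbf 1_2\otimes\operatorname{col}\{0,K_2\overline P\}.
$$
Then (7b) and the gain formulas hold. Lemma 3.1 gives $ZS_j=K_j\overline P$, and (7c) follows.

For $R=\operatorname{diag}\{a_1,a_2\}$, the norm of $\Phi_R=\frac12I+RK_1$ is the spectral norm of
$$
G\Phi_RG^{-1}=\frac12\begin{bmatrix}1+a_1-a_2&0\\-a_2&1\end{bmatrix}.
$$
For $(a_1,a_2)=(1,0)$ this matrix is $\operatorname{diag}\{1,\frac12\}$. In the other three cases its squared Frobenius norm is at most $\frac34$. So (7a) holds by (1).

For $r=0$ and $x=\operatorname{col}\{\tau,0\}$ with $0\le\tau\le2$, however,
$$
\tfrac12x+[K_1x]_0^1=\operatorname{col}\{\tau/2,0\}+\big[\operatorname{col}\{\tau/2,-\tau/2\}\big]_0^1=x .
$$
Thus $\mathcal X$ contains other equilibria arbitrarily close to $r$. ∎

The step of [1] that fails here is its inequality (25), which asserts that the state-dependent gain has positive diagonal entries. At the nonzero equilibria above, that gain is $\operatorname{diag}\{1,0\}$.

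### B. Necessary and sufficient conditions

We now show that additional equilibria are the only obstruction. The proof adapts two classical devices for nonexpansive maps, namely passing to a limit orbit on which distances are preserved [10] and averaging along an orbit [11].

**Theorem 6.2** *(Feed-forward synthesis for arbitrary references):* Let (7) hold, with the gains of Theorem 4.1, and consider (2) under (6).

1. Let $r\in\mathcal X$. If $r$ is the only equilibrium, it is globally asymptotically stable. Otherwise it is not locally attractive, even within $\mathcal X$.
2. Global asymptotic stability holds for every $r\in\mathcal X$ if and only if $(1-\alpha)\overline P-RZS_1$ is nonsingular for every $R\in\mathcal R$.

*Proof:* Formulas (4) and (8), the bounds on the modes, and the equality $f(r)=r$ hold for every $r\in\mathcal X$. By (4), $f$ is nonexpansive, so $r$ is Lyapunov stable and all trajectories are bounded. Since the norm is strictly convex, (4) also has the following equality case.

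(E) If $\|f(x)-f(x')\|=\|x-x'\|$, then all the vectors $\Phi_{R_\ell}(x-x')$ equal $f(x)-f(x')$. In particular, $f$ is affine on the segment from $x'$ to $x$.

*Part 1.* Suppose that $x\ne r$ is an equilibrium. It lies in $\mathcal X$ because $(1-\alpha)x=[v(x)]_0^s$. By (E), the segment from $r$ to $x$ consists of equilibria, so $r$ is not locally attractive. For use in Part 2, note that (E) also shows that some mode fixes $x-r$.

Suppose instead that $r$ is the only equilibrium. Along a trajectory $x(t)$, the distances $\|x(t)-r\|$ and $\|x(t+k)-x(t)\|$ are nonincreasing in $t$. Denote their limits by $\nu$ and $\nu_k$. We must show that $\nu=0$. Let $y(t)$ be the trajectory starting at a limit point of $x(t)$. By continuity,
$$
\|y(t)-r\|=\nu,\qquad\|y(t+k)-y(t)\|=\nu_k\qquad(t,k\ge0).
$$
By (E), the map $f$, and hence $[v]_0^s$, is affine on the segment between any two points of this trajectory. For each $i$, the numbers $v(y(t))[i]$ therefore cannot lie strictly on both sides of $0$, or of $s$. So they all lie in one interval $J_i$ among $(-\infty,0]$, $[0,s]$, and $[s,\infty)$.

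On the convex set $\{x: v(x)[i]\in J_i\text{ for all }i\}$, the maps $f$ and $d=[v]_0^s-v$ are affine, and no entry of $d$ changes sign. The bounded averages $\bar y_N=\frac1N\sum_{t=0}^{N-1}y(t)$ thus satisfy
$$
f(\bar y_N)-\bar y_N=\frac{y(N)-y(0)}{N}\to0 .
$$
Their limit points are equilibria, so $\bar y_N\to r$. With $|\cdot|_1$ denoting the $\ell^1$ norm, the constancy of signs gives
$$
\frac1N\sum_{t=0}^{N-1}|d(y(t))|_1=|d(\bar y_N)|_1\to|d(r)|_1=0 .
$$
Hence $\inf_t\|d(y(t))\|=0$. Finally, (8) can be written as $f(x)-r=\Phi_I(x-r)+d(x)$. It follows that $\nu\le\|\Phi_I\|\nu+\|d(y(t))\|$ for every $t$, and so $\nu=0$.

*Part 2.* We have $(1-\alpha)\overline P-RZS_1=(I-\Phi_R)\overline P$. If all these matrices are nonsingular, no mode fixes a nonzero vector. Then no reference admits a second equilibrium, and Part 1 applies.

Conversely, suppose that $\Phi_Rq=q\neq0$, that is, $RFq=(1-\alpha)q$. Define $r\in\mathcal X$ by
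$$
(1-\alpha)r[i]=\begin{cases}
s/2&\text{if }R[i,i]=1,\\
0&\text{if }R[i,i]=0\text{ and }(Fq)[i]\le0,\\
s&\text{if }R[i,i]=0\text{ and }(Fq)[i]>0.
\end{cases}
$$
For small $\tau>0$,
$$
[v(r+\tau q)]_0^s=(1-\alpha)r+\tau RFq=(1-\alpha)(r+\tau q).
$$
So $r+\tau q$ is a second equilibrium. ∎

**Remark 6.3** *(The reduced LMIs cover all references):* Let $\widetilde R_k$ be the matrix in $\mathcal R$ whose only nonzero entry is in position $(k,k)$. In [1, Proposition 6.1], the nonstrict LMIs in (7a) are replaced by conditions equivalent to $\|\alpha I+n\widetilde R_kF\|\le1$ for $k=1,\dots,n$. Now
$$
\Phi_R=\frac1n\sum_{k=1}^n\big(\alpha I+nR[k,k]\,\widetilde R_kF\big),
$$
and for $R\neq I$ at least one summand has norm $\alpha<1$. Together with the strict LMI for $R=I$, this gives $\|\Phi_R\|<1$ for every $R$. By (4), $f$ is a contraction, so the reduced feed-forward design stabilizes every $r\in\mathcal X$. □

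## VII. Conclusions and Future Work

For interior references and noise-free data, we have derived both synthesis theorems of [1] from one data identity and one estimate along a segment. The proof needs no rank assumption and gives the explicit decay bound (5). On the boundary of the state box, the feed-forward LMIs can permit additional equilibria, and they ensure asymptotic stability precisely when there are none. The data enter only through Lemma 3.1, so a version of that identity with error bounds would be a natural starting point for treating noisy samples.
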